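# The Communication Limits of Event-Based Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that solve a convex problem in dimension $d\le N$ by exchanging messages with a server, and ask how much communication is unavoidable. Our lower bounds hold for all randomized protocols of polynomial duration, with arbitrary triggering rules, arbitrary messages and unlimited local computation. For fitting every agent's data to accuracy $\varepsilon$, the optimal number of communication events per agent is $\Theta(\varepsilon^{-2/3})$ once $d$ and $N$ are large enough, and a simple event-based algorithm attains it. At higher accuracy $\tilde\Omega(d^{1/3})$ events per agent are necessary, rising to a tight $\tilde\Omega(d)$ at accuracy $2^{-d}$. We also prove that accuracy $2^{-L}$ requires $\tilde\Omega(NdL\min\{L,\sqrt d\})$ bits, already for linear programs. This exceeds the best previous lower bound, the cost of sending one model to every agent, by a factor of up to $\tilde\Omega(\sqrt d)$.

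## 1 Introduction

In event-based distributed learning an agent transmits only when it has something significant to report. Er, Trimpe and Muehlebach (2024) combine this principle with ADMM and analyze convergence for arbitrarily heterogeneous data. They measure communication by counting events and report savings of 35% or more in experiments. This raises the question of how far any algorithm can reduce that count.

The question is hardest when there are many more agents than dimensions. Most agents are then redundant, and a small random sample almost determines the solution. One might hope that a typical agent needs only a logarithmic number of messages. The classical hard instances do not exclude this, because their dimension is much larger than the number of agents.

We show that this hope fails. In our instances a few decisive agents form a path, and each can be recognized only after its predecessor has been found. Until then its data look like everyone else's. The server must therefore contact a constant fraction of the network at most steps of the path. A second construction makes each contact nearly as expensive as transmitting a full-precision model.

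**Related Work:** Triggered communication goes back to send-on-delta schemes (Miskowicz, 2006) and appears in learning as lazy aggregation (Chen et al., 2018). Lower bounds for restricted algorithms or oracles in high dimension are due to Arjevani and Shamir (2015) and Woodworth and Srebro (2016).

Unrestricted protocols were first studied by Tsitsiklis and Luo (1987). Alistarh and Korhonen (2021) prove a bound of $\Omega(Nd\log(d/N\varepsilon))$ bits. For $L$-bit data, Vempala, Wang and Woodruff (2020) show that consistent linear systems cost $\tilde\Theta(Nd+d^2L)$ bits, and they solve linear programs with $\tilde O(Nd^3L+d^4L)$ bits using the algorithm of Clarkson (1995). The closest work is by Ghadiri et al. (2024). They solve well-conditioned linear programs to polynomial accuracy with $\tilde O(Nd^{3/2}L+d^2L)$ bits, and they prove an $\Omega(NdL)$ lower bound for protocols with few rounds. To our knowledge, no earlier lower bound for $N\ge d$ exceeds the cost of one model per agent.

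Several of our ingredients have precedents.

- Chains of random directions, with their exponents $1/3$ and $2/3$, come from Nemirovski (1994), Bubeck et al. (2019) and Carmon et al. (2020).
- Hiding a pointer among decoys is related to set disjointness (Razborov, 1992) and hidden-pointer chasing (Assadi, Chen and Khanna, 2019).
- Charging a random agent is the symmetrization idea of Phillips, Verbin and Zhang (2012).
- Fourier analysis of matrix problems is used over finite fields by Sun and Wang (2012). Ghadiri et al. (2024) use harmonic analysis for a single real inner product.
- Our algorithm combines Clarkson's sampling with the minimum-norm outer approximations of Haugazeau (1968).

**Contributions:**

**(i)** We determine the number of events needed at moderate accuracy up to a constant factor.

**(ii)** We prove that the number of events per agent grows polynomially in $d$ at high accuracy. In particular, Clarkson's algorithm is optimal up to logarithmic factors.

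**(iii)** We prove that high-precision linear programming requires $\tilde\Omega(Nd^{3/2}L)$ bits, with no restriction on interaction.

**Outline:** Sec. 2 gives the model, the algorithm and the results on events. Sec. 3 describes the hidden path problem behind both lower bounds, and Sec. 4 treats bits. Proofs are in App. A–E.

## 2 Event-Based Learning with Many Agents

Agent $i$ holds the closed convex set $K^i\subset\mathbb R^d$ of models that fit its data. The server holds a closed convex subset $K^0$ of the unit ball and a vector $a$ with $|a|\le1$. The sets have a common point, and the problem is

$$\min_x\ \langle a,x\rangle\quad\text{subject to}\quad x\in K^0\cap K^1\cap\dots\cap K^N. \tag{1}$$

An *$\varepsilon$-solution* is a point of $K^0$ that lies within distance $\varepsilon$ of every $K^i$ and whose objective exceeds the minimum by at most $\varepsilon$. The case $a=0$ is the *feasibility problem*. We write $\varepsilon=2^{-L}$.

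Lower bounds for (1) carry over to the problem $\min\sum_i f^i+g$ of Er et al. Take the 1-smooth convex losses $f^i=\frac12\operatorname{dist}(\cdot,K^i)^2$, and let $g$ be $\varepsilon^2\langle a,\cdot\rangle$ plus the indicator of $K^0$. Then every $\varepsilon^3$-minimizer is a $3\varepsilon$-solution.

**Protocols:** Time consists of $T$ ticks, grouped into consecutive windows. A public schedule reserves each window for one direction of one server–agent link. In each tick the sender transmits a bit or stays silent. Silence is free and may convey information. An *event* is a window in which at least one bit is sent.

Decisions may depend arbitrarily on the sender's input, its observations, the clock and shared random coins. A protocol *solves* a problem if, on every instance, the server outputs an $\varepsilon$-solution with probability at least $2/3$. Costs are expectations on the worst instance.

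By padding with silence we assume $T\ge\max\{N,L\}$, and we put $\lambda=\ln T$. The notation $\tilde O,\tilde\Omega$ hides powers of $\lambda$. The usual coordinator model is a special case, with $T$ of order $N$ times the number of bits. Our hard instances are polyhedra with at most $T^{31}$ constraints per agent, and the protocol needs to work only on those.

**Triggering rule:** In Alg. 1 the server sends each model $x$ as a fixed rounding $\hat x$ with $|\hat x-x|\le\varepsilon/8$. Agent $i$ *triggers* if $\operatorname{dist}(\hat x,K^i)>\varepsilon/2$ and is silent otherwise. A triggering agent reports a halfspace that contains the part of $K^i$ in the unit ball and has distance at least $3\varepsilon/8$ from $\hat x$. Rounding a separating hyperplane shows that $O(d\log(d/\varepsilon))$ bits suffice for each message.

> **Algorithm 1: Event-Based Feasibility with Rare Broadcasts**
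>
> Set $R=2\lceil2\varepsilon^{-2/3}\rceil$, $s=\lceil\sqrt N/\varepsilon\rceil$, $P=K^0$ and $\mathcal A=\emptyset$. For $j=1,\dots,R+1$:
>
> 1. Let $x$ be the point of $P$ with the smallest norm.
> 2. Send $x$ to the agents in $\mathcal A$ and to $s$ agents drawn independently and uniformly. If any of them triggers, intersect $P$ with one reported halfspace and return to step 1.
> 3. Set $x_j=x$ and send it to all agents. Add those that trigger to $\mathcal A$.
>
> Output the average of the $R/2$ points $x_j$, $j\le R$, with the smallest values of $|x_{j+1}-x_j|$.

The idea is that each agent objects to at most one broadcast model, so averaging dilutes its objection. The next result is proved in App. A.

**Proposition 2.1.** *For $\varepsilon\le1$, Alg. 1 always returns an $\varepsilon$-solution of the feasibility problem. It uses $O(N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-3})$ events in expectation.*

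Our first main result, proved in App. C, is the following lower bound.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge d\ge\lambda/c$ and $\varepsilon\le c$. Every protocol that solves the feasibility problem uses at least*
$$cN\min\{\varepsilon^{-2/3},\,(d/\lambda)^{1/3}\}$$
*events. If $\varepsilon\le d^{-4}$, it uses at least*
$$cN\min\{(dL^2/\lambda)^{1/3},\,d/\lambda\}$$
*events.*

The two results combine to a tight characterization.

**Corollary 2.3.** *Let $\varepsilon$ be sufficiently small, $d\ge\varepsilon^{-2}\ln N$ and $N\ge\max\{d,\varepsilon^{-5}\}$. Among protocols with $T\le N^C$, for any fixed $C\ge4$, the optimal number of events for the feasibility problem is $\Theta(N\varepsilon^{-2/3})$.*

For $L\ge d$, Thm. 2.2 gives $\tilde\Omega(Nd)$ events. This matches the $\tilde O(d)$ rounds of the distributed Clarkson algorithm for linear programs (Vempala et al., 2020).

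## 3 Distributed Learning as a Hidden Path Problem

Fix a finite set $\mathcal W$ of *keys*, a length $B$ with $10\le B\le N/2$, and $M=T^{30}$. Draw the following objects independently:

- uniform keys $w_0,\dots,w_B$;
- a uniform sequence $i_1,\dots,i_B$ of distinct agents;
- an auxiliary parameter $\Theta$;
- for every agent and level $b\in\{1,\dots,B\}$, a list of $M$ independent uniform entries from $\mathcal W^2$.

Under the law $\mathbb P_b$, for each $j\le b$, a uniformly chosen entry in the level-$j$ list of agent $i_j$ is overwritten by $(w_{j-1},w_j)$. These entries are *planted*, and all others are *decoys*. The hard distribution is $\mathbb P_B$.

The server's input is a function of $(\Theta,w_0)$. An agent's input is a function of $\Theta$, its lists and its own independent randomness. A protocol *locates the path* if the server outputs a subset of $\mathcal W$ that has density at most $T^{-4}$ and contains $w_B$.

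Fix the coins of the protocol. Let $\mathcal G_s$ be generated by $\Theta,w_0,i_1,\dots,i_B$ and the transcript of the first $s$ ticks. Let $\mathcal H_s$ also include all keys. For $b\ge1$ define

$$D^b_s(v)=|\mathcal W|\,\mathbb P_b(w_b=v\mid\mathcal G_s),\qquad \tau_b=\inf\{s\le T:D^b_s(w_b)>T^3\},$$

with $D^b_s\equiv1$ on histories that are impossible under $\mathbb P_b$. Thus $\tau_b$ is the tick at which $w_b$ starts to become known.

For each *stage* $b\in\{3,\dots,B\}$, agent $i$ has a deadline $\zeta_{b,i}$, given by one of two rules.

**Event rule:** $\zeta_{b,i}$ is the first tick after $\tau_{b-1}$ in which the link of agent $i$ carries a bit.

**Bit rule:** $\zeta_{b,i}$ is the first tick at which this link has carried more than $C_1$ bits in total, or more than $C_2$ bits after $\tau_{b-2}$. The budgets $C_1,C_2$ are chosen in App. E.

A deadline that is never reached is infinite. Put $\gamma=10^{-3}$. Stage $b$ is *expensive* if at least $\gamma N$ agents have $\zeta_{b,i}\le\tau_b$. Let $\Delta_b$ be the total variation distance between $\mathbb P_{b-1}$ and $\mathbb P_b$ on $\mathcal H_{\zeta_{b,i_b}\wedge T}$. It measures how visible the $b$-th planted entry is up to its owner's deadline.

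**Proposition 3.1.** *Let $T$ be sufficiently large, and suppose $\Delta_b\le3\gamma$ for all stages. With $\mathbb P_B$-probability at least $0.98$, either the protocol fails to locate the path, or $\tau_1<\dots<\tau_B\le T$ and at least $(B-2)/2$ stages are expensive. For the event rule the hypothesis always holds.*

The proof is in App. B.

## 4 Communication Analysis

The instances behind Thm. 2.2 require many messages, but these can be short. Our second main result forces long messages as well. It is proved in App. D and E.

**Theorem 4.1.** *Let $d$ be sufficiently large, $N\ge d$, and $d,L\ge\lambda^{40}$. Every protocol that solves (1) to accuracy $2^{-L}$ uses at least*
$$\frac{N\,d\,L\,\min\{L,\sqrt d\}}{\lambda^{20}}$$
*bits, even if all sets are polyhedra.*

In the construction, $K^0$ lies in a random subspace known only to the server. Each agent's constraints have huge components that cancel on this subspace. These components conceal which constraint belongs to which key, and removing them requires many high-precision inner products.

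We record four consequences.

**(i)** For $L\ge\sqrt d$ the bound is $\tilde\Omega(Nd^{3/2}L)$. Hence no protocol solves (1) with $\tilde O(NdL)+\operatorname{poly}(d,L)$ bits. For $L\le\sqrt d$ the cost is at least quadratic in $\log(1/\varepsilon)$.

**(ii)** The bound also holds for linear programs with $O(L)$-bit coefficients, the input model of Vempala et al. and Ghadiri et al. See the end of App. E.2.

**(iii)** Thm. 2.2 and 4.1 hold on every point-to-point network that contains the server, since relaying messages through the server at most doubles the cost.

**(iv)** A streaming algorithm with $k$ passes gives a protocol with $O(Nk)$ events, by passing its memory from agent to agent. By Thm. 2.2, linear feasibility with any fixed polynomial memory in $d$ therefore needs $\tilde\Omega(d^{1/3})$ passes at accuracy $d^{-1/2}$, and $\tilde\Omega(d)$ passes at accuracy $2^{-d}$.

## 5 Conclusion

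With arbitrarily heterogeneous data, an abundance of agents does not reduce the communication of a typical agent to a logarithmic amount. We determined the optimal number of events at moderate accuracy and, for linear programs, at exponential accuracy. We also showed that the number of bits can exceed the cost of distributing the solution by a polynomial factor.

**Limitations:** We do not prove matching upper bounds for events between these two accuracy regimes, or for bits. Thm. 4.1 improves on $NdL$ only when $L$ exceeds a power of $\lambda$. A message to all agents counts as $N$ events, so the results do not cover free broadcast.

**Discussion:** The hard instances rely on rare constraints that look typical until other rare constraints are known. Guarantees that beat our bounds need assumptions that exclude this kind of heterogeneity.

## A Proof of Prop. 2.1

The set $P$ always contains a feasible point and lies in the unit ball. If $x,x'$ are the minimum-norm points of closed convex sets $P\supset P'$, then
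$$|x'|^2\ge|x|^2+|x'-x|^2.$$
Every cut moves $x$ by at least $\varepsilon/4$, so there are at most $16\varepsilon^{-2}$ cuts. Step 2 is therefore executed at most $Q=16\varepsilon^{-2}+R+1$ times. The same inequality gives $\sum_j|x_{j+1}-x_j|^2\le1$, so every selected index satisfies $|x_{j+1}-x_j|\le\sqrt{2/R}$.

An agent that is silent on $x$ has $\operatorname{dist}(x,K^i)\le5\varepsilon/8$. An agent that triggers on $x_j$ joins $\mathcal A$ and is silent on all later broadcast models. For that single index,
$$\operatorname{dist}(x_j,K^i)\le5\varepsilon/8+|x_{j+1}-x_j|.$$
By convexity, the output lies in $K^0$ and within distance $5\varepsilon/8+(2/R)^{3/2}\le\varepsilon$ of every $K^i$.

A model on which $v$ agents would trigger passes step 2 with probability at most $(1-v/N)^s$. Since $v(1-v/N)^s\le N/s$, the final set satisfies $\mathbb E|\mathcal A|\le QN/s$. The expected number of events is at most
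$$2N(R+1)+2Q(s+QN/s)=O(N\varepsilon^{-2/3}+\sqrt N\varepsilon^{-3}).\qquad\square$$

## B Analysis of the Hidden Path Problem

A *local history* $h$ records the traffic on one agent's link up to some tick, including silence. An input is *consistent* with $h$ if the agent would produce its part of $h$ on receiving the server's part.

Given $\Theta$, the keys and $i_1,\dots,i_B$, the agents' inputs are independent. The probability of a transcript that is consistent with the server's input is therefore the product of the agents' consistency probabilities.

Fix $\Theta$. Let $\rho(h)$ be the consistency probability when no entry of the agent is overwritten. Let $\rho(h)\alpha_j(h;v,v')$ be that probability when a random entry of its level-$j$ list is overwritten by $(v,v')$. Call $h$ *regular* if $\rho(h)\ge e^{-2T}$.

**Lemma B.1.** *For regular $h$ and uniform $(v,v')$, we have $\mathbb E(1-\alpha_j(h;v,v'))_+\le\sqrt{T/M}$.*

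*Proof.* By Bayes' rule, $\alpha_j(h;\cdot)$ is the density of a uniformly chosen list entry, conditioned on consistency. The conditioned list has relative entropy at most $2T$ with respect to its prior, which is a product measure. By superadditivity and convexity, the random entry has relative entropy at most $2T/M$. Pinsker's inequality gives the claim. $\square$

**Lemma B.2.** *For $1\le b<b'\le B$, the distance between $\mathbb P_b$ and $\mathbb P_{b'}$ on $\mathcal H_{\tau_b\wedge T}$ is at most $4/T^2$. For the event rule, also $\Delta_{b+1}\le4/T^2$.*

*Proof.* Let $h_j$ be the local history of $i_j$ at the stopping time. The likelihood ratio is $\prod_{j=b+1}^{b'}\alpha_j(h_j;w_{j-1},w_j)$. The distance is $\mathbb E_b(1-\prod_j\alpha_j)_+$, and the integrand is at most $\min\{1,\sum_j(1-\alpha_j)_+\}$.

We discard two events under $\mathbb P_b$.

- The full transcript has conditional probability below $e^{-2T}$. There are $3^T$ transcripts, so this has probability at most $2^{-T}$. Outside this event all $h_j$ are regular.
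- The symbol in some tick $s$ has probability below $T^{-3}$ given $\mathcal G_{s-1}$. This has probability at most $3/T^2$. Outside this event the posterior grows by a factor of at most $T^3$ per tick, so $D^b_{\tau_b\wedge T}(w_b)\le T^6$.

Fix $s$ and condition on $\mathcal G_s$. The key $w_b$ has density $D^b_s$, and the later keys are independent and uniform. For any regular, $\mathcal G_s$-measurable $h$ and any $j>b$, Lemma B.1 gives

$$\mathbb E_b\big[\mathbf 1\{D^b_s(w_b)\le T^6\}\,(1-\alpha_j(h;w_{j-1},w_j))_+\,\big|\,\mathcal G_s\big]\le T^6\sqrt{T/M}. \tag{2}$$

Summing over $s$ and $j$ proves the first claim.

For the second claim, the history of $i_{b+1}$ at $\zeta_{b+1,i_{b+1}}\wedge T$ extends its history at $\tau_b\wedge T$ by silence followed by at most one bit. For each $s$ there are at most $4T$ such extensions, and we sum (2) over the regular ones. In both cases the sum is $O(T^{-5})$. $\square$

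*Proof of Prop. 3.1.* Under $\mathbb P_{b-1}$, the key $w_b$ is uniform and independent of $\mathcal G_T$. Since $D^b_s$ has mean one, Markov's inequality and a union bound give

$$\mathbb P_{b-1}(\tau_b\le T)\le T^{-2}. \tag{3}$$

With Lemma B.2, this yields $\mathbb P_B(\tau_b\le\tau_{b-1}\wedge T)\le5/T^2$ for $b\ge2$. The server's output is $\mathcal G_T$-measurable, so the probability of locating the path while $\tau_B>T$ is at most $T^3T^{-4}$. Hence, except with probability $6/T$, locating the path implies $\tau_1<\dots<\tau_B\le T$.

Call stage $b$ *cheap* if $\tau_b\le T$ and the stage is not expensive. This event belongs to $\mathcal H_{\tau_b\wedge T}$, so its probabilities under $\mathbb P_B$ and $\mathbb P_b$ differ by at most $4/T^2$. It implies one of two events:

- $\tau_b\le\zeta_{b,i_b}\wedge T$;
- $i_b$ is among the first $\gamma N$ agents to reach their deadlines.

Both belong to $\mathcal H_{\zeta_{b,i_b}\wedge T}$, so we may evaluate their union under $\mathbb P_{b-1}$ at a cost of $\Delta_b$. The first then has probability at most $T^{-2}$ by (3). Under $\mathbb P_{b-1}$, the transcript and $\tau_{b-2},\tau_{b-1}$ are independent of $i_b$ given $i_1,\dots,i_{b-1}$. So the second has probability at most $\gamma N/(N-B)\le2\gamma$.

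Each stage is thus cheap with probability at most $6\gamma$. By Markov's inequality, more than half of the stages are cheap with probability at most $12\gamma$. Finally, $12\gamma+6/T\le0.02$. The claim about the event rule is part of Lemma B.2. $\square$

## C Proof of Thm. 2.2

Put $p=\lfloor d/(B+1)\rfloor$ and $\eta=30\sqrt{\lambda/p}$. We will choose $B$ so that

$$\eta\le1,\qquad 3\varepsilon(B+1)^{3/2}e^{\eta B}\le\tfrac12. \tag{4}$$

**Instance.** Let $\mathcal W=\{\pm p^{-1/2}\}^p$. Write $x=(z_0,\dots,z_B)/\sqrt{B+1}$ with $z_b\in\mathbb R^p$, and set unused coordinates to zero. The set $K^0$ requires $z_0=w_0$ and $z_b\in[-p^{-1/2},p^{-1/2}]^p$. Each level-$b$ entry $(v,v')$ gives its agent the constraint

$$(1+\eta)\langle v,z_{b-1}\rangle-\langle v',z_b\rangle\le\eta.$$

The point $z_b=w_b$ satisfies the planted constraints. By Hoeffding's inequality, it violates a given decoy with probability at most $2e^{-p\eta^2/18}=2T^{-50}$. There are at most $T^{32}$ decoys, so the instance is feasible with probability at least $0.99$.

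**Solutions locate the path.** An $\varepsilon$-solution violates each constraint by at most $3\varepsilon\sqrt{B+1}$. The deficits $e_b=1-\langle w_b,z_b\rangle$ therefore satisfy
$$e_0=0,\qquad e_b\le(1+\eta)e_{b-1}+3\varepsilon\sqrt{B+1}.$$
By (4), $e_B\le1/2$. So $w_B$ lies in $\{v:\langle v,z_B\rangle\ge1/2\}$, a set of density at most $e^{-p/8}\le T^{-4}$.

**Counting.** Apply Prop. 3.1 with the event rule for each value of the coins. With overall probability at least $1/2$, the instance is feasible, the $\tau_b$ increase, and $(B-2)/2$ stages are expensive. In an expensive stage at least $\gamma N-1$ events begin in $(\tau_{b-1},\tau_b]$, because at most one window crosses the left endpoint. Some feasible instance therefore has expected cost $\Omega(NB)$.

**Choice of $B$.** We have $\eta=O(\sqrt{\lambda B/d})$. For a small constant $c'$, the choice
$$B=\lfloor c'\min\{\varepsilon^{-2/3},(d/\lambda)^{1/3}\}\rfloor$$
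gives $\eta B\le1$ and satisfies (4). If $\varepsilon\le d^{-4}$, the choice
$$B=\lfloor c'\min\{(dL^2/\lambda)^{1/3},d/\lambda\}\rfloor$$
gives $\eta\le1$ and $e^{\eta B}\le\varepsilon^{-1/2}$, which again yields (4). In both cases $10\le B\le N/2$ when $c$ is small enough. $\square$

## D Bound on the Information About a Masked Matrix

Here $|\cdot|$ denotes the Frobenius norm, $\|\cdot\|$ the operator norm and $\sigma_j$ the $j$-th largest singular value.

**Lemma D.1.** *Let $1\le k\le m\le n$, $\nu=nm$, $d'\ge20\nu$ and $\ell\ge10\ln d'$. Put $\delta=e^{-\ell}$ and $\Lambda=4\nu\ell$. Let $J\in\mathbb R^{n\times d'}$, $\Theta\in\mathbb R^{d'\times m}$ and $Z\in\mathbb R^{n\times m}$ be standard Gaussian. Let $G\in[-1,1]^{n\times m}$ have finite support, and let all four matrices be independent.*

*Alice holds $J$ and $Y=J\Theta-\delta^2(G+Z)$, and Bob holds $\Theta$. They run a private-coin protocol with at most $\delta^{-kd'/4}$ transcripts. Alice then outputs an element $O$ of a finite set. For any family of sets $(E_o)$,*
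$$\mathbb P(G\in E_O)\le7\delta+2\mathcal D\max_o\mathbb P(G\in E_o),\qquad \ln\mathcal D=O\Big(kn\ln\Lambda+\frac{\nu\ln^2\Lambda}{\ell}\Big).$$

*Proof.* We show that the likelihoods $\mathbb P(O=o\mid G)$ lie close to a function space of dimension $\mathcal D$.

**Step 1: Frequencies of high rank are negligible.** Fix a real function $\varphi$ of the output with $|\varphi|\le1$. For $H\in\mathbb R^{n\times m}$, run the protocol with $Y=J\Theta-\delta^2H$ and set
$$f(H)=\mathbb E\big[\varphi(O)\,\mathbf 1\{\max_{ij}|Y_{ij}|\le1/\delta\}\big].$$
The probability of a transcript factorizes between the parties. So $f$ is a sum of at most $\delta^{-kd'/4}$ terms $\mathbb E[A(J,Y)A'(\Theta)]$, where $|A|,|A'|\le1$ and $A$ vanishes outside the cube in $Y$.

Let $\hat f(S)=\int f(H)e^{-\mathrm i\langle S,H\rangle}dH$. Substituting $Y$ for $H$ bounds the transform of each term by $(2\delta^{-3})^\nu$ times the norm of the kernel $e^{-\mathrm i\langle S,J\Theta\rangle/\delta^2}$, viewed as an operator between Gaussian $L^2$ spaces.

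By the singular value decomposition, this kernel is a tensor product of scalar kernels $e^{-\mathrm i\sigma xy}$, with $d'$ copies of each $\sigma=\sigma_j(S)/\delta^2$. Each has norm at most one, and at most $\sigma^{-1/2}$ by Plancherel's theorem. If $\sigma_k(S)\ge\delta$, we obtain

$$|\hat f(S)|\le\delta^{-kd'/4}\,\delta^{-4\nu}\,\delta^{kd'/2}\le\delta. \tag{5}$$

**Step 2: Localization.** Put $F=f\omega$, where
$$\omega(H)=\prod_{ij}\Big(\frac{\sin(\delta H_{ij}/2)}{\delta H_{ij}/2}\Big)^2.$$
We have $1-\delta^2|H|^2/12\le\omega\le1$ and $\int\omega=(2\pi/\delta)^\nu$. Moreover, $\omega$ is the characteristic function of a random matrix with entries in $[-\delta,\delta]$. So $\hat F$ is an average of translates of $\hat f$ by matrices of norm at most $\delta\sqrt\nu$.

Set $\kappa=(2\pi)^{-\nu/2}\hat F$. Then $|\kappa|\le(3/\delta)^\nu$ everywhere, and (5) gives $|\kappa(S)|\le\delta$ whenever $\sigma_{k+1}(S)>2\delta\sqrt\nu$.

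Fix $G$. Since $\mathbb E|Y|^2\le\nu(d'+2)$, the truncation of $Y$ changes the expectation of $\varphi(O)$ by at most $\delta$. The factor $\omega$ changes it by at most $\delta$ as well. Fourier inversion yields

$$\big|\,\mathbb E[\varphi(O)\mid G]-\mathbb E_S[\kappa(S)e^{\mathrm i\langle S,G\rangle}]\,\big|\le2\delta,$$

where $S$ is standard Gaussian. Since $\mathbb P(|S|>\Lambda)\le2^{\nu/2}e^{-\Lambda^2/4}$, we lose at most another $2\delta$ by restricting $S$ to
$$\mathcal R=\{S:\ \sigma_{k+1}(S)\le2\delta\sqrt\nu,\ |S|\le\Lambda\}.$$

**Step 3: A space of small dimension.** Write $S\in\mathcal R$ as $UV+S'$, where $U$ has $k$ orthonormal columns, $|V|\le\Lambda$ and $\|S'\|\le2\delta\sqrt\nu$. Round the entries of $U$ and $V$ toward zero to multiples of $\delta$. This covers $\mathcal R$ by at most $(3\Lambda/\delta)^{2kn}$ cubes of half-width $\delta\Lambda^2$, each of Gaussian measure at most $(\delta\Lambda^2)^\nu$. Therefore
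$$\mathbb E_S[|\kappa|\mathbf 1_{\mathcal R}]\le W:=(3\Lambda^2)^\nu(3\Lambda/\delta)^{2kn}.$$
Note that $\ln W=O(\nu\ln\Lambda+kn\ell)=O(\Lambda)$.

We have $|\langle UV,G\rangle|\le\Lambda^2$ and $|\langle S',G\rangle|\le\sqrt\delta$. Replace $e^{\mathrm i\langle UV,G\rangle}$ and $e^{\mathrm i\langle S',G\rangle}$ by their Taylor polynomials of degrees $j_0=O(\Lambda^2)$ and $j_1=O(1+\ell^{-1}\ln W)$, chosen so that each error is at most $\delta/W$. This costs at most $3\delta$.

For $j\le j_0$, expand $\langle UV,G\rangle^j$ in monomials of the entries of $U$ and $V$. The coefficients are at most $(j_0+1)^{2kn}$ fixed real polynomials in $G$. Multiply them by all monomials in $G$ of degree at most $j_1$. The products span a space $\mathcal V$ of dimension at most
$$\mathcal D=(j_0+1)^{2kn}(\nu+1)^{j_1},$$
which satisfies the stated bound. Taking real parts, we have approximated $\mathbb E[\varphi(O)\mid G]$ within $7\delta$ by an element of $\mathcal V$ that depends linearly on $\varphi$.

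**Step 4: Dimension limits guessing.** Let $f_o\in\mathcal V$ be the approximation for $\varphi=\mathbf 1_{\{o\}}$. Choosing the signs of $\varphi$ separately for each $G$ gives
$$\sum_o|\mathbb P(O=o\mid G)-f_o(G)|\le7\delta.$$
Restrict $\mathcal V$ to the support of $G$, take a basis, and choose points $G_1,G_2,\dots$ that maximize the absolute determinant of its evaluations. By Cramer's rule, $|f(G)|\le\sum_j|f(G_j)|$ for all $f\in\mathcal V$ and all $G$ in the support. Hence
$$\sum_o\max_G|f_o(G)|\le\mathcal D(1+7\delta)\le2\mathcal D.$$
The lemma follows from $\mathbb P(G\in E_O)\le7\delta+\sum_o\mathbb P(G\in E_o)\max_G|f_o(G)|$. $\square$

## E Proof of Thm. 4.1

### E.1 The instance

All estimates below hold for sufficiently large $d$, and hence large $\lambda$. Set

$$t=\lceil\lambda^2\rceil,\quad p=\lceil\lambda^4\rceil,\quad q=\lfloor\sqrt d/\lambda^7\rfloor,\quad n=qtp,\quad m=qt,\quad k=\lfloor q/\lambda^{10}\rfloor,$$
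$$B=\lfloor\min\{L,\sqrt d\}/10\rfloor,\quad\delta=2^{-L/4},\quad C_1=dkL/\lambda^2,\quad C_2=C_1/q.$$

The keys are $\mathcal W=[q]^t$. Let $\mathcal Z\subset\mathbb R^m$ be the set of nonnegative $t\times q$ arrays with row sums at most one, and put $\mu(v,z)=\frac1t\sum_lz_{l,v_l}$. For fixed $z\in\mathcal Z$ and uniform $v$, Hoeffding's inequality gives

$$\mathbb P(\mu(v,z)>1/5)\le e^{-t/20}\le T^{-40}. \tag{6}$$

**The server.** The variable is $x=(y,z)/d^2$, where $z=(z_0,\dots,z_B)$, $z_b\in\mathbb R^m$, and $y$ has dimension $d_0=d-(B+1)m\ge3d/4$. The matrix $\Theta\in\mathbb R^{d_0\times(B+1)m}$ is standard Gaussian. The set $K^0$ requires $z_b\in\mathcal Z$ for all $b$ and $y=\Theta z$. The unit vector $a$ is chosen so that the goal is to maximize $\mu(w_0,z_0)$.

**Masks.** Fix codewords $\mathsf c(1),\dots,\mathsf c(q)\in\{\pm1\}^p$ whose pairwise inner products are at most $p/200$ in absolute value. Random vectors have this property.

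A *mask for $z_b$* consists of independent uniform permutations $\pi_{r,l}$ of $[q]$, for $r\in[q]$ and $l\in[t]$, and independent standard Gaussian matrices $J\in\mathbb R^{n\times d_0}$ and $Z\in\mathbb R^{n\times m}$. Write $\pi_r(v)=(\pi_{r,l}(v_l))_l$.

Split the $n$ rows into blocks $(r,l)$ of size $p$. Define $G\in\mathbb R^{n\times m}$ as follows: column $(l,j)$ contains $\mathsf c(\pi_{r,l}(j))$ in block $(r,l)$ for every $r$, and zeros elsewhere. With $I_bz=z_b$, put
$$Y=J\Theta-\delta^2(G+Z)I_b.$$
For $u\in\mathcal W$, let $\mathsf s(r,u)\in\mathbb R^n$ contain $\mathsf c(u_l)/(tp)$ in block $(r,l)$ for every $l$, and zeros elsewhere. Define the linear functional
$$\Psi_{r,u}(y,z)=\delta^{-2}\langle\mathsf s(r,u),\,Jy-Yz\rangle.$$
On $K^0$ it equals $\langle\mathsf s(r,u),(G+Z)z_b\rangle$.

**The agents.** For each level $b$, every agent draws a mask for $z_{b-1}$ and a second, primed mask for $z_b$. Each level-$b$ entry $(v,v')$ receives an independent uniform $r\in[q]$ and yields the constraint

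$$2\Psi_{r,\pi_r(v)}-\Psi'_{r,\pi'_r(v')}\le\tfrac12. \tag{7}$$

The agent's polyhedron depends only on the matrices $J,Y$ of its masks and on the *encoded entries* $(r,\pi_r(v),\pi'_r(v'))$.

### E.2 Solutions locate the path

For $u=\pi_r(v)$, the coefficients of $\mathsf s(r,u)^\top G$ differ from those of $\mu(v,\cdot)$ by at most $1/(200t)$. The coefficients of $\mathsf s(r,u)^\top Z$ are centered Gaussians of variance $1/(tp)$. A union bound shows that, with probability $1-o(1)$, every functional in use satisfies

$$|\Psi_{r,\pi_r(v)}-\mu(v,z_b)|\le0.01\quad\text{on }K^0, \tag{8}$$

where $z_b$ is the block of its mask. With probability $1-o(1)$, all matrices $\Theta,J,Z$ also have operator norm at most $d$. We assume both events. Then $K^0$ lies in the unit ball. Moreover, an $\varepsilon$-solution violates (7), and misses the maximum of $\mu(w_0,z_0)$, by at most $O(d^4\varepsilon/\delta^2)\le2^{-L/3}$.

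On $K^0$, write the planted constraints as $2\phi_b(z_{b-1})-\psi_b(z_b)\le\frac12$, and put $\psi_0=\mu(w_0,\cdot)$. For $0\le b<B$ define the concave function
$$\Phi_b(\theta)=\max\{\psi_b(z):z\in\mathcal Z,\ \phi_{b+1}(z)\le\theta\}.$$
By (8), $|\Phi_b(\theta)-\theta|\le0.02$ on $[0.01,1]$. For the lower bound, take $z$ to be $\theta-0.01$ times the indicator array of $w_b$.

Set $\beta_B=\max_{\mathcal Z}\psi_B\in[0.99,1.01]$ and, recursively,
$$\theta_b=\tfrac14+\tfrac12\beta_{b+1},\qquad\beta_b=\Phi_b(\theta_b).$$
Induction gives $\theta_b\in[0.25,0.76]$. The chord of $\Phi_b$ over $[\theta_b,1]$ therefore has slope at least $1/2$. By concavity,

$$\Phi_b(\theta)\le\beta_b-\tfrac12(\theta_b-\theta)\quad\text{for }\theta\le\theta_b. \tag{9}$$

Let $z_b^*$ attain $\beta_b$. The point $z^*$ satisfies the planted constraints and has value $\beta_0$. It is independent of the decoy keys, so by (6) and (8) it satisfies all decoys with probability $1-o(1)$. Call the instance *good* if all these events occur.

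Take an $\varepsilon$-solution of a good instance and divide it by $1+2\cdot2^{-L/3}$. The resulting point satisfies (7) exactly. Its deficits $e_b=\beta_b-\psi_b(z_b)$ obey $e_0\le3\cdot2^{-L/3}$ and $e_B\ge0$.

The planted constraints give $\phi_{b+1}(z_b)\le\theta_b-e_{b+1}/2$. Backward induction with (9) yields $e_b\ge e_{b+1}/4\ge0$. Hence $e_B\le4^Be_0=o(1)$, and (8) gives $\mu(w_B,z_B)>1/5$. By (6), the set $\{v:\mu(v,z_B)>1/5\}$ locates the path.

This argument survives if each party rounds its coefficients to $O(L)$ bits. The constraints change negligibly on the bounded domain, and $(1-2^{-L})z^*$ remains feasible because the right-hand side of (7) is positive. This proves remark (ii) of Sec. 4.

### E.3 The planted entry stays hidden

**Lemma E.1.** *For the bit rule, $\Delta_b\le3\gamma$ for every stage $b$.*

*Proof.* We call agent $i_b$ Alice. All other parties together form Bob.

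**Step 1: Reduction to guessing a label.** Let $h$ be Alice's local history at $\zeta_{b,i_b}\wedge T$. Let $\mathcal I$ consist of all her matrices $J,Y$ and her encoded lists at levels other than $b$. Under $\mathbb P_{b-1}$, her encoded level-$b$ list is uniform and independent of $\mathcal I$, her masks, the keys and Bob's data.

Given $\mathcal I$, let $\alpha(r,u,u')$ be the density of a random entry of this list, conditioned on consistency with $h$. Conditional on all data except this list, the likelihood ratio of $\mathbb P_b$ to $\mathbb P_{b-1}$ for the stopped transcript is
$$\mathbb E_r\,\alpha\big(r,\pi_r(w_{b-1}),\pi'_r(w_b)\big).$$
Under $\mathbb P_{b-1}$ the key $w_b$ is uniform and independent of the other variables in this expression. Convexity therefore gives
$$\Delta_b\le\mathbb E_{b-1}\mathbb E_r\,\chi(r,\pi_r(w_{b-1})),\qquad \chi(r,u)=\mathbb E_{u'}(1-\alpha(r,u,u'))_+.$$

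As in App. B, the consistency probability is at least $e^{-2T}$ except with probability $2^{-T}$. When it is, the proof of Lemma B.1 gives $\mathbb E_{r,u}\chi\le\sqrt{T/M}$, so each set $F_r=\{u:\chi(r,u)>\gamma\}$ has density at most $1/T$. In the exceptional case put $F_r=\emptyset$. Alice can compute these sets from $(h,\mathcal I)$, and for uniform $r$,

$$\Delta_b\le\gamma+2^{-T}+\mathbb P_{b-1}\big(\pi_r(w_{b-1})\in F_r\big). \tag{10}$$

**Step 2: Replaying the stage with many keys.** Put $q'=\lfloor q/t\rfloor$. Independently of everything else, draw keys $w^1,\dots,w^{q'}$ uniformly, subject to being pairwise different in every coordinate. Each $w^j$ is uniform.

Alice and Bob first run the protocol under $\mathbb P_{b-1}$ until $\tau_{b-2}\wedge T$. Let $X$ consist of $\Theta$, $i_1,\dots,i_B$, the keys $w_0,\dots,w_{b-2}$ and this transcript.

For each $j$, Bob then resamples the other agents' inputs from their law given $X$ and $w_{b-1}=w^j$. The protocol continues from that tick until Alice's deadline or tick $T$, and she computes the sets $F^j_r$. If the conditioning is impossible, the continuation is empty. If her deadline occurs in the first phase, communication stops there.

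By Lemma B.2, the law of $(X,w_{b-1})$ under $\mathbb P_{b-1}$ is within $4/T^2$ of its law under $\mathbb P_{b-2}$, where $w_{b-1}$ is uniform and independent of $X$. So it is within $8/T^2$ of the law of $(X,w^j)$.

By the product structure of transcripts, Alice's data and Bob's data are independent given $(X,w_{b-1})$, and the conditional law of her data does not depend on $w_{b-1}$. Consequently, the last term of (10) is at most $\mathbb E\,\xi+8/T^2$, where $\xi$ is the fraction of pairs $(r,j)$ with $\pi_r(w^j)\in F^j_r$.

The first phase carries at most $C_1+1$ bits on Alice's link, and each continuation carries at most $C_2+1$. Including the ticks of these bits and the end of each phase, the number of possible transcripts between Alice and Bob is at most
$$\exp(O(\lambda C_1))\le\delta^{-kd/8}.$$

**Step 3: Applying Lemma D.1.** Let $J,G,Z$ belong to Alice's unprimed level-$b$ mask. Let $\bar J$ stack the matrices $J$ of her other masks, and let $\Theta_{b-1}$ be the columns of $\Theta$ that belong to $z_{b-1}$. The matrix $\bar J$ has at most $2Bn\le d/4$ rows, so its kernel has dimension $d'\ge d/2$. Let the columns of $Q$ be an orthonormal basis of this kernel.

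Condition on:

- the indices $i_1,\dots,i_B$ and the keys $w^j$;
- Alice's encoded lists and her other masks;
- the columns of $\Theta$ outside $\Theta_{b-1}$;
-- $J(I-QQ^\top)$ and $(I-QQ^\top)\Theta_{b-1}$.

The matrices $\tilde J=JQ$, $\tilde\Theta=Q^\top\Theta_{b-1}$ and $Z$ remain independent standard Gaussians, independent of $G$. Alice's input is a function of $\tilde J$ and $\tilde J\tilde\Theta-\delta^2(G+Z)$. Bob generates his data from $\tilde\Theta$ and private coins. Since $20nm\le d'$, Lemma D.1 applies with output $O=(F^j_r)$ and
$$\ln\mathcal D=O(kn\lambda+nm\lambda^2/L)=O(q^2/\lambda^3)=o(qq').$$

Fix any sets $F^j_r$ of density at most $1/T$, and expose the labels $\pi_r(w^j)$ one at a time. Each has conditional density at most $(1-q'/q)^{-t}\le4$. For these fixed sets,
$$\mathbb P(\xi\ge\gamma)\le2^{qq'}(4/T)^{\gamma qq'}\le2^{-qq'}.$$
The matrix $G$ determines the permutations. For the sets that Alice actually outputs, Lemma D.1 therefore gives
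$$\mathbb P(\xi\ge\gamma)\le7\delta+2\mathcal D\,2^{-qq'}=o(1).$$
Thus $\mathbb E\,\xi\le\gamma+o(1)$, and (10) yields $\Delta_b\le3\gamma$. $\square$

### E.4 Counting bits

Apply Prop. 3.1 with the bit rule for each value of the coins. With overall probability at least $1/2$, the instance is good, the $\tau_b$ increase, and at least $(B-2)/2$ stages are expensive.

If at least $\gamma N/2$ agents exchange more than $C_1$ bits, the cost is at least $\gamma NC_1/2$. Otherwise, in every expensive stage at least $\gamma N/2$ agents exchange more than $C_2$ bits during $(\tau_{b-2},\tau_b]$. Each tick lies in at most two of these intervals, so the cost is $\Omega(NBC_2)$.

Finally,
$$C_1=\Omega(d^{3/2}L/\lambda^{19}),\qquad BC_2=\Omega\big(dL\min\{L,\sqrt d\}/\lambda^{12}\big).$$
Hence some good instance has expected cost at least $NdL\min\{L,\sqrt d\}/\lambda^{20}$. $\square$
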